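# Without Weight Decay, Ano Can Fail on Noisy Smooth Convex Problems in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ano optimizer takes the direction of each coordinate step from the momentum and its length from the current stochastic gradient. Its published guarantee concerns gradient norms. We show that, without weight decay, convexity does not upgrade it to a guarantee on the objective. Fix the stabilizer $\epsilon>0$, any nonincreasing learning rates, and any momentum schedule from a class containing the positive constant, logarithmic, square-root and harmonic schedules. We construct a smooth convex Lipschitz function on $\mathbb R^3$ that has a minimizer, together with bounded, symmetric, state-dependent noise. With probability at least $0.99$, all iterates and their usual averages stay a fixed amount above the minimum forever. This amount depends on the schedule only through an upper bound on the learning rate and a lower bound on the momentum coefficient. Three is the smallest dimension with such a floor, since in the plane a horizon-tuned schedule converges uniformly. With a suitable schedule, vanishing weight decay gives an $O(K^{-1/7})$ rate in every dimension.

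## 1 Introduction

Smooth convex minimization is a basic test for a stochastic optimizer. Suppose that stochastic gradients are bounded by $G$ and that a minimizer lies within distance $R$ of the start. Then averaged SGD has expected error at most $GR/\sqrt K$ after $K$ steps (Nemirovski et al., 2009). Kegreisz (2025) introduced **Ano**, whose step is proportional to $|g_k|\operatorname{sign}(m_k)$, and gave the non-convex bound $\min_{k\le K}\mathbb E\|\nabla f(x_k)\|^2=\tilde O(K^{-1/4})$ without weight decay. One would expect convexity and tuning to yield some rate for $f(x_k)-f^\star$ as well.

We prove that they do not. Where there is no noise, Ano descends like gradient descent, at a rate of order $\|\nabla f\|^2$. Where there is noise, it moves like a sign method, at a speed unrelated to the slope. Noise can therefore carry it far along an almost level path. At distance $r$ from a minimizer, convexity forces only a slope of order $1/r$. If $r$ grows polynomially faster than the square root of the accumulated learning rate, the total forced descent is finite. The difficulty is to fit such a path into one convex function of fixed dimension, and to make the momentum follow it whatever the length of its memory.

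Our contributions, all for fixed $\epsilon>0$ and bounded unbiased gradients, are the following.

- We construct a three-dimensional smooth convex problem on which Ano without weight decay never approaches the minimum value. The result covers every *regular* schedule (Section 3), including the one analysed by Kegreisz, the Anolog momentum schedule, and horizon-tuned constants. It persists when exact gradient signs replace the momentum signs.
- We show that the dimension is sharp. In the plane, a horizon-tuned regular schedule drives the worst-case error to zero.
- We show that vanishing weight decay, with a suitable regular schedule, gives a dimension-free rate for the last iterate.

## 2 Related Work

**Counterexamples for adaptive and sign-based methods.** Reddi et al. (2018) showed that Adam can fail on convex problems, and Karimireddy et al. (2019) did the same for signSGD. The closest statement to ours is that of Parshakova et al. (2026): signed momentum and Muon can fail on convex Lipschitz functions under nonincreasing step sizes. Their objective is nonsmooth and their momentum coefficient is constant. They suggest smooth convex problems as a better test class. Our example lies in that class and allows the momentum coefficient to tend to one.

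**Direction–magnitude decoupling.** Grams (Cao et al., 2024) makes the opposite split to Ano, and can cycle on a smooth convex function at a particular constant step size. Chang and Yuan (2026) give an example in which Cautious Adam steps the wrong way. Our construction needs neither large steps nor wrong directions.

**Geometry of convex descent.** Stationary sequences of a convex function need not be minimizing (Auslender and Crouzeix, 1989). Standard coordinate-descent bounds involve the size of a level set (Nesterov, 2012). Bolte and Pauwels (2022) construct bounded non-convergent trajectories for several classical methods. Besançon and Le (2026) make diagonal AdaGrad diverge with large steps under generalized smoothness. Daniilidis et al. (2018) use helices to separate dimensions two and three for a different question, the length of curves satisfying a cone condition. Smoothing a maximum of linear functions is a standard lower-bound device (Guzmán and Nemirovski, 2015).

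**Discussion.** Our positive results use the usual momentum-error recursion (Cutkosky and Mehta, 2020; Jiang et al., 2025) and the idea that weight decay confines normalized updates (Chen et al., 2024; Xie and Li, 2024). We know of no earlier function-value lower bound for Ano on convex problems.

## 3 Algorithm

Starting from $m_0=v_0=0$, Ano performs the coordinatewise updates

$$
\begin{aligned}
m_k&=\beta_{1,k}m_{k-1}+(1-\beta_{1,k})g_k,\\
v_k&=\beta_2v_{k-1}-(1-\beta_2)\operatorname{sign}(v_{k-1}-g_k^2)\,g_k^2,\\
x_{k+1}&=(1-\eta_k\lambda_k)x_k-\eta_k\phi_k,\qquad
\phi_k=\frac{|g_k|\operatorname{sign}(m_k)}{\sqrt{\tilde v_k}+\epsilon}.
\end{aligned}
$$

Here $\beta_{1,k}\in[0,1)$, $\beta_2\in[\frac12,1)$, $\epsilon>0$ and $\operatorname{sign}(0)=0$. The weight decay $\lambda_k$ is zero except in Theorem 3.

**Second-moment term.** Kegreisz uses $\tilde v_k=v_k/(1-\beta_2^k)$ in the algorithm and $\tilde v_k=v_{k-1}$ in the analysis. Our results hold for both. Since $\beta_2\ge\frac12$, induction gives $0\le v_k\le\beta_2v_{k-1}+(1-\beta_2)g_k^2$. Hence

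$$
0\le\tilde v_{k,i}\le\max_{l\le k}g_{l,i}^2. \tag{1}
$$

**Hyperparameters.** Write $\alpha_k=1-\beta_{1,k}$, and let $N_k=1/\alpha_k$ be the momentum window. For $b\in(0,1)$, a deterministic schedule is *$b$-regular* if

$$
\eta_1\ge\eta_2\ge\dots>0,\qquad 0\le N_{k+1}-N_k\le1,\qquad \beta_{1,k}\ge b\quad(k\ge2).
$$

With $b=1/4$, this admits every constant $\beta_1\ge1/4$ and the schedules $1-1/\log(k+2)$, $1-1/\sqrt k$ and $1-1/k$. A schedule may depend on a planned horizon.

**Outputs.** An *admissible average* is a convex combination $\bar x_K=\sum_{k\le K}\pi_kx_k$ with $\pi_k/\eta_k$ nondecreasing in $k$. Examples are the last iterate and the uniform, suffix and learning-rate-weighted averages.

## 4 Analysis

Let $\mathcal P_d(L,G,R)$ be the following class of problems. The function $f:\mathbb R^d\to\mathbb R$ is convex, $L$-smooth and $G$-Lipschitz, and has a minimizer within Euclidean distance $R$ of $x_1$. The stochastic gradients satisfy $\mathbb E[g_k\mid\mathcal F_{k-1}]=\nabla f(x_k)$ and $\|g_k\|\le G$. These problems meet all the assumptions of Kegreisz (2025).

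**Main result.**

**Theorem 1.** *For each $b\in(0,1)$ there is $c(b)>0$ with the following property. Fix $d\ge3$, positive $L,G,R,\epsilon$, any $\beta_2\in[\frac12,1)$ and any $b$-regular schedule, with no weight decay. There is a problem in $\mathcal P_d(L,G,R)$ with*

$$
g_k=\nabla f(x_k)+\xi_k\,\sigma(x_k),
$$

*where the $\xi_k$ are independent uniform signs and $\sigma$ is a bounded measurable vector field, such that with probability at least $0.99$,*

$$
f(\bar x_K)-f^\star\ \ge\ c(b)\,R\,\min\{G,\ LR,\ \epsilon,\ \epsilon R/\eta_1\}
$$

*simultaneously for all $K\ge1$ and all admissible averages. On the same event, $\|\nabla f(x_k)\|=O\big((\eta_1+\dots+\eta_k)^{-0.52}\big)$.*

**Proof sketch.** The objective is a smoothed maximum of infinitely many linear functions. The iterates follow a square spiral around the vertical axis. When the accumulated learning rate is $t$, the spiral has radius about $t^{0.52}$ and height about $t^{0.7}$. Each side slopes slightly downhill, and the total drop is finite. The inequality $2\cdot0.52>1$ makes the forced descent summable. The inequality $4\cdot0.52<3\cdot0.7$ lets the spiral rise clear of each linear piece before its next revolution. Short bursts of noise move the iterate along each side, and the pauses between them let the slope repair the momentum. The proof is in Appendix A.

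**Discussion.** If $G\le\epsilon$ and $\eta_1\le R$, the floor is $c(b)\min\{GR,LR^2\}$. The starting point already has error at most $\min\{GR,LR^2\}$. In this range the theorem is therefore tight: no number of steps improves the worst-case error by more than a constant factor. For $\eta_k\asymp k^{-3/4}$, our run has $\|\nabla f(x_k)\|^2=O(k^{-0.26})$. Its gradients vanish faster than the published rate while its objective stalls.

## 5 Ablation Study

We now change one ingredient at a time. Each positive result below uses a particular $1/4$-regular schedule with $\eta_1\le1$, so Theorem 1 applies to the same schedule when the change is undone.

| Change to the setting of Theorem 1 | Worst-case expected error |
|---|---|
| Exact signs $\operatorname{sign}\nabla f(x_k)$ | bounded below (Remark 1) |
| Dimension at most two | tends to $0$ (Theorem 2) |
| Vanishing weight decay | $O(K^{-1/7})$ (Theorem 3) |
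| Unit magnitudes (Signum; Bernstein et al., 2018) | $O(K^{-1/8})$ for fixed $d$ (Remark 2) |

**Theorem 2.** *Fix $L,G,R,\epsilon>0$ and $d\le2$. For horizon $K\ge4$, use $\eta_k=K^{-7/8}$, $\alpha_k=K^{-1/2}$ and no weight decay. Then*

$$
\sup_{\mathcal P_d(L,G,R)}\mathbb E[f(x_K)-f^\star]\to0\qquad(K\to\infty).
$$

**Theorem 3.** *Let $x_1=0$, $\eta_k=(k+1)^{-6/7}$, $\alpha_k=(k+1)^{-4/7}$ and $\lambda_k=(k+1)^{-1/7}$. For every $d$, every problem in $\mathcal P_d(L,G,R)$ and every $K$,*

$$
\mathbb E[f(x_K)-f^\star]\le C K^{-1/7},
$$

*where $C$ depends only on $L,G,R,\epsilon$.*

Both proofs are in Appendix B.

## 6 Limitations and Discussion

First, Theorem 1 is a worst-case statement with a very small constant. It uses gradients below $\epsilon$, so it gives no uniform floor if $\epsilon$ shrinks with the horizon. Second, the noise field is rough and depends on the schedule, and the set of minimizers is unbounded. We make no claim of failure under additive noise with a fixed law. Third, schedules with warm-up or restarts are not covered. Finally, Theorem 2 is qualitative, and we do not claim that the positive exponents are optimal.

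## 7 Conclusion

With fixed $\epsilon$ and no weight decay, Ano has no function-value guarantee on smooth convex stochastic problems in three or more dimensions under any regular schedule. The cause is the instantaneous magnitude, and exact directions do not help. Suitably scheduled weight decay restores a guarantee. Finding the best rate with weight decay remains open.

## Appendix A. Non-Convergence Proof for Ano

### A.1 Algorithmic update

It suffices to treat $d=3$, since further coordinates can be given zero gradients. We will construct a convex, $1$-smooth, $1$-Lipschitz function $f$ with $\min f=f(0)=0$. The starting point $x_1$ will depend only on $b$ and have $\|x_1\|\ge1$. The stochastic gradients will have $\|g_k\|\le1$. Put

$$
\kappa=e^{4/b},\qquad\gamma=\frac1{500\kappa},\qquad\rho=\frac R{\|x_1\|},\qquad
\Gamma=\min\Big\{G,\ L\rho,\ \gamma\epsilon,\ \frac{\epsilon\rho}{\eta_1}\Big\}.
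$$

Run Ano on $X\mapsto\Gamma\rho f(X/\rho)$ from $\rho x_1$, with stochastic gradients $\Gamma g_k$. This problem belongs to $\mathcal P_3(L,G,R)$. By (1), in the variable $x=X/\rho$ the update is

$$
x_{k+1,i}=x_{k,i}-\tau_kh_{k,i}\,|g_{k,i}|\operatorname{sign}\Big(\sum_{l\le k}w_lg_{l,i}\Big), \tag{2}
$$

where

$$
\tau_k=\frac{\eta_k\Gamma}{\epsilon\rho}\le1,\qquad h_{k,i}\in[1-\gamma,1],\qquad w_k=\frac{\alpha_k}{\prod_{l=2}^k\beta_{1,l}}.
$$

Regularity makes $\tau_k$ nonincreasing and gives

$$
1\le\frac{w_{k+1}}{w_k}=\frac{N_k}{N_{k+1}-1}\le\frac1{\beta_{1,k+1}}\le e^{1/(bN_{k+1})}. \tag{3}
$$

We will prove $f(\bar x_K)\ge1/4$. This gives the theorem with $c(b)=\gamma/(4\|x_1\|^2)$. The *mass* of a set of iterations is the sum of its $\tau_k$.

### A.2 The objective

Define

$$
H_j=2^{j^2},\quad a_j=H_j^{0.52},\quad z_j=H_j^{0.7},\quad\delta_j=j^{-2},\quad c_j=1+4\sum_{i\ge j}\delta_i.
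$$

We use stages $j\ge J$, where $J$ is large and depends only on $b$. Asymptotic notation refers to $j\to\infty$ and is uniform in the schedule. Note that $H_{j+l}=H_j^{1+o(1)}$ for fixed $l$, while $a_j/a_{j+1}$ and $z_j/z_{j+1}$ are $o(\delta_j)$.

Let $\nu_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2,0)$ and $\mathbf e=(0,0,1)$, so that $\nu_{j+2}=-\nu_j$. Put

$$
p_j=\frac{\nu_j}{a_j}-\delta_j\Big(\frac{\nu_{j+1}}{a_{j+1}}+\frac{\mathbf e}{z_j}\Big),\qquad\ell_j(x)=\langle p_j,x\rangle.
$$

Then $\|p_j\|\le2/a_j$. Let $\mathcal C$ be the closed convex hull of $0$ and the $p_j$ with $j\ge J$, and set

$$
f(x)=\max_{p\in\mathcal C}\big\{\langle p,x\rangle-\tfrac12\|p\|^2\big\}.
$$

This function is convex and its gradient is the projection onto $\mathcal C$. So it is $1$-smooth, with $\|\nabla f\|\le2/a_J$. Also $f\ge0=f(0)$, and $f\ge\ell_j-0.05$ for all $j\ge J$.

The spiral has vertices

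$$
P_j=c_{j-1}a_{j-1}\nu_{j-1}+c_ja_j\nu_j+z_j\mathbf e,\qquad
Q_j=c_ja_j\nu_j+c_{j+1}a_{j+1}\nu_{j+1}+z_j\mathbf e.
$$

The segment $[P_j,Q_j]$ has direction $\nu_{j+1}$, and $[Q_j,P_{j+1}]$ has direction $\mathbf e$. We start at $x_1=P_J$. A point is *$j$-close* to a set if it differs from some point of the set by at most $H_j^{0.51}$ in each horizontal coordinate and at most $H_j^{0.69}$ vertically.

**Lemma 1 (Gradient along the spiral).** *For $J$ large and $j\ge J$:*

1. *If $x$ is $j$-close to $[P_j,Q_j]$, then $\nabla f(x)=p_j$ and $\ell_j(x)\ge0.9$.*
2. *If $x$ is $j$-close to $[Q_j,P_{j+1}]$, then $\nabla f(x)\in[p_j,p_{j+1}]$ and $\ell_{j+1}(x)\ge0.9$.*
3. *In both cases, $\ell_i(x)\ge-0.1$ for every $i>j$.*

*Proof.* In both cases, $\langle\nu_l,x\rangle\le2a_l$ for $j-2\le l\le j+1$, and $z_j/2\le\langle\mathbf e,x\rangle\le2z_{j+1}$. In particular, $\ell_i(x)=o(1)$ uniformly over $i\ge j+2$.

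*Earlier pieces.* Let $J\le i<j$. Choose $l\in\{j-2,\dots,j+1\}$ with $l\equiv i\pmod4$. Then

$$
\ell_i(x)\le\frac{2a_l}{a_i}+\frac{2a_{j+1}}{a_{i+1}}-\frac{\delta_jz_j}{2z_i}.
$$

If $l\le j$, then $\log_2\frac{z_j/z_i}{a_l/a_i}\ge0.18(j^2-i^2)\ge0.18j$. If $l=j+1$, then $i\le j-3$, and the same logarithm is at least

$$
0.18(6j-9)-0.52(2j+1)=0.04j-2.14.
$$

Also,

$$
\log_2\frac{z_j/z_i}{a_{j+1}/a_{i+1}}=(j-i)\big(0.18(i+j)-1.04\big)\ge0.18j-1.04.
$$

Both positive terms are therefore $o(\delta_j)z_j/z_i$, uniformly in $i$. Hence $\ell_i(x)<0$.

*Current pieces.* Substitution gives

$$
\begin{aligned}
\ell_j(P_j)&=1+o(1),&\ell_{j+1}(P_j)&=o(1),\\
\ell_j(Q_j)&=c_j-2\delta_j+o(\delta_j),&\ell_{j+1}(Q_j)&=c_j-4\delta_j+o(\delta_j).
\end{aligned}
$$

Passing to a $j$-close point changes $\ell_j$ and $\ell_{j+1}$ by at most $H_j^{-0.01+o(1)}=o(\delta_j)$. By linearity, in case 1 we have $\ell_j=1+o(1)$ and $-o(1)\le\ell_{j+1}\le\ell_j-\delta_j$. In case 2 we have $\ell_{j+1}=1+o(1)$. This proves the stated inequalities.

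*The gradient.* In case 1 take $A=\{p_j\}$ and $p'=p_j$. In case 2 take $A=\{p_j,p_{j+1}\}$ and $p'=p_{j+1}$. Every generator $p\notin A$ of $\mathcal C$, including $0$, satisfies $\langle p'-p,x\rangle\ge\delta_j$. Let $q$ be the projection of $x$ onto $\operatorname{conv}A$. For such $p$,

$$
\langle x-q,p-q\rangle\le\langle x-q,p-p'\rangle\le-\delta_j+4/a_j\le0.
$$

The left side is also nonpositive for $p\in A$. Thus $q$ is the projection of $x$ onto $\mathcal C$. ∎

### A.3 Lemma for steering one coordinate

For a signed coordinate vector $\nu$, write

$$
y_k=\langle\nu,x_k\rangle,\quad\mu_k=-\langle\nu,\nabla f(x_k)\rangle,\quad q_k=-\langle\nu,g_k\rangle,\quad U_k=\sum_{l\le k}w_lq_l.
$$

Then (2) reads $y_{k+1}=y_k+\tau_kh_k|q_k|\operatorname{sign}U_k$, with $h_k\in[1-\gamma,1]$.

**Lemma 2 (Steering).** *Let $H$ be sufficiently large in terms of $b$. Let $I$ be a finite interval of iterations with mass in $[H,H+1]$. Fix $D>0$ and put $s=DH^{-0.99}$. There is a predictable rule for amplitudes $s_k\in[0,s]$ in $q_k=\mu_k+s_k\xi_k$, and an event of probability at least $1-H^{-0.07}$ determined by $(\xi_k)_{k\in I}$, on which the following holds.*

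*Suppose that $I$ is entered with $U\ge0$ and $y=y^0$. As long as*

$$
sH^{-0.42}\le\mu_k\le sH^{-0.04} \tag{4}
$$

*has held at every step taken in $I$, the value of $y$ is within $DH^{-0.02}$ of $[y^0,y^0+D]$. If (4) holds throughout $I$, then at the end $|y-y^0-D|\le DH^{-0.02}$ and $U\ge0$.*

*Proof.* **The rule.** Put $\Lambda=\lceil\log^2H\rceil$ and $\bar n=2H^{0.84}$. Cut $I$ into consecutive blocks. A block starting at $k_0$ has length $\Lambda n$, where

$$
n=\lceil\min\{N_{k_0},H^{0.84}\}\rceil\le\bar n.
$$

Discard a final incomplete block. Also discard each block with $N_{k_0}<H^{0.84}$ in which $N_k$ more than doubles. At most $\log_2H+2$ blocks are discarded, each of mass at most $\Lambda\bar n$. The retained blocks therefore have total mass at least $H/2$.

In a retained block, let $\omega_k=w_k/w_{k_0}\ge1$. By (3) and $n\le2N_{k_0}$, we have $\omega_k\le\kappa$ during the first $2n$ steps. Put $S_k=s^{-1}\sum_{l=k_0}^k\omega_ls_l\xi_l$, with $S_{k_0-1}=0$.

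- *Probe (first $n$ steps).* Use $s_k=s/\omega_k$ while $|S_{k-1}|<\sqrt n/2$.
- *Push (next $n$ steps).* If the probe ended with $S\ge\sqrt n/2$, use $s_k=s/(8\omega_k)$ while $S_{k-1}\ge\sqrt n/4$.

All other amplitudes are zero. At the first block boundary with $y\ge y^0+D$, switch the noise off for the remainder of $I$.

**The momentum recovers.** Assume (4). If a retained block is entered with $U\ge0$, then inside it

$$
U_k\ge sw_{k_0}\Big(S_k+H^{-0.42}\sum_{l=k_0}^k\omega_l\Big). \tag{5}
$$

The rule ensures $S_k\ge-2\sqrt n$. So the block ends with $U\ge0$ provided its weights $\omega_l$ sum to at least $2\sqrt nH^{0.42}$. If $N_{k_0}\ge H^{0.84}$, their sum is at least $\Lambda n\ge\Lambda\sqrt nH^{0.42}$. Otherwise $n\ge N_{k_0}$ and $N_k\le2N_{k_0}$ on the block, and the last weight alone is at least

$$
\tfrac12\exp\frac{\Lambda n-1}{2N_{k_0}}\ge\tfrac12e^{(\Lambda-1)/2}\ge H\ge2\sqrt nH^{0.42}.
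$$

Noiseless steps increase $U$. Hence $U\ge0$ at every block boundary and at the end of $I$.

By (5), $\operatorname{sign}U_k\ge\operatorname{sign}S_k$. Since $\big|h_k|q_k|-s_k\big|\le\gamma s_k+\mu_k$, we obtain

$$
y_{k+1}-y_k\ge\tau_ks_k(\operatorname{sign}S_k-\gamma)-\tau_k\mu_k,\qquad
|y_{k+1}-y_k|\le\tau_k(s_k+\mu_k). \tag{6}
$$

These inequalities also hold in discarded blocks, where $s_k=0$.

**The mean gain.** For a retained block $B$, let

$$
X_B=\sum_{k\in B}\tau_ks_k(\operatorname{sign}S_k-\gamma),
$$

computed as if the noise were never switched off. Each $X_B$ depends only on the signs in $B$, so these variables are independent.

During a probe, $\mathbb E[s_k\operatorname{sign}S_k]=0$ by symmetry. By the Paley–Zygmund inequality, a simple random walk of length $n$ ends with modulus at least $\sqrt n/2$ with probability at least $3/16$. A push therefore starts with probability at least $3/32$. By Kolmogorov's inequality, it stops early with conditional probability at most $(n/64)/(n/16)=1/4$. So a full push occurs with probability at least $9/128>1/15$. Every push step with $s_k>0$ has $S_k\ge\sqrt n/4-1/8>0$.

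Let $t'$ and $t''$ be the masses of the probe and push windows. Let $\Delta_B$ be the decrease of $\tau_k$ across $B$. Monotonicity gives

$$
t'\le t''+\bar n\Delta_B,\qquad\operatorname{mass}(B)\le\Lambda(t''+\bar n\Delta_B),\qquad\sum_B\Delta_B\le1.
$$

Consequently,

$$
\mathbb EX_B\ge\frac{(1-\gamma)st''}{120\kappa}-\gamma st'
\ge\gamma s(2t''-t')
\ge\gamma s\Big(\frac{\operatorname{mass}(B)}\Lambda-2\bar n\Delta_B\Big).
$$

Every partial sum of the means is at least $-s\bar n$. Their total is at least $\gamma sH/(2\Lambda)-s\bar n\ge2D$.

**Concentration.** We have $|X_B|\le2s(t'+t'')\le4s\bar n$, so

$$
\sum_B\mathbb EX_B^2\le8s^2\bar n(H+1)=O(D^2H^{-0.14}).
$$

By Kolmogorov's inequality, all partial sums are within $DH^{-0.03}$ of their means, except with probability $O(H^{-0.08})\le H^{-0.07}$. This is the required event.

Under (4), $\sum\tau_k\mu_k\le2DH^{-0.03}$. On the event, (6) gives $y\ge y^0-s\bar n-3DH^{-0.03}$ at every block boundary up to the switch-off. It also shows that the switch-off occurs, because $2D-3DH^{-0.03}>D$. Finally, within one block $\sum\tau_ks_k\le2s\bar n=4DH^{-0.15}$. So the motion within a block, the overshoot and the motion after the switch-off are all $O(DH^{-0.03})$. The claims follow. ∎

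### A.4 Main result

*Proof of Theorem 1.* We first allow the noise to depend on the history. Step 5 removes this dependence.

**Step 1: the noise.** Divide the iterations into stages $j=J,J+1,\dots$. Stage $j$ has three consecutive phases, called the *turn*, the *rest* and the *climb*. Each phase ends as soon as its mass reaches $H_j$. In turns and climbs, apply Lemma 2 with $H=H_j$ and these parameters:

| Phase | $\nu$ | $D$ | $s$ |
|---|---|---|---|
| turn | $\nu_{j+1}$ | $\lVert Q_j-P_j\rVert=H_j^{0.52+o(1)}$ | $H_j^{-0.47+o(1)}$ |
| climb | $\mathbf e$ | $\lVert P_{j+1}-Q_j\rVert=H_j^{0.7+o(1)}$ | $H_j^{-0.29+o(1)}$ |

Set $s_k=0$ during rests. If $\sum\tau_k<\infty$, one phase never ends, and we set $s_k=0$ there too. Throughout stage $j$, use

$$
g_k=\nabla f(x_k)+\xi_k\big(\zeta_k\langle\nabla f(x_k),\nu_j\rangle\nu_j-s_k\nu\big). \tag{7}
$$

For now, $\zeta_k\in[0,\frac12]$ is an arbitrary predictable sequence. Since $\nu\perp\nu_j$, the steered coordinate has $q_k=\mu_k+s_k\xi_k$, as required. For large $J$, $\|g_k\|\le1$ on every sample path.

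**Step 2: the good event.** For each stage whose rest begins, let $W_j$ be the value of $w_k/\tau_k$ at the first step of that rest. By (3), $w_k\le W_j\tau_k$ before that step and $w_k\ge W_j\tau_k$ from then on.

Let $M_j$ be the contribution of the steering terms of stages before $j$ to $\sum_kw_k\langle\nu_j,g_k\rangle$. Only turns contribute, and those of stage $i$ have $s_k\le H_i^{-0.45}$. Orthogonality of martingale increments and $\tau_k\le1$ give

$$
\mathbb EM_j^2\le W_j^2\sum_{J\le i<j}(H_i+1)H_i^{-0.9}\le W_j^2H_j^{0.1}.
$$

Let $\mathcal E$ be the event that all the events of Lemma 2 occur and that $|M_j|\le W_jH_j^{0.4}$ for all such $j$. By Chebyshev's inequality and a union bound,

$$
\mathbb P(\mathcal E^c)\le\sum_{j\ge J}3H_j^{-0.07}\le0.01.
$$

**Step 3: following the spiral.** We claim that on $\mathcal E$, the iterates of stage $j$ are $j$-close to $[P_j,Q_j]$ during the turn, to $Q_j$ during the rest, and to $[Q_j,P_{j+1}]$ during the climb. We use induction on the iteration. Assume the claim so far, so that Lemma 1 describes all gradients so far.

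During a turn, $\mu_k=\delta_j/a_{j+1}$, so $\mu_k/s=H_j^{-0.05+o(1)}$. During a climb, $\mu_k\in[\delta_{j+1}/z_{j+1},\delta_j/z_j]$, so $\mu_k/s=H_j^{-0.41+o(1)}$. Thus (4) holds.

Next we check that each steered phase is entered with $U\ge0$. In the vertical direction, $U$ starts at zero and increases outside climbs. By Lemma 2 it is nonnegative after each climb. The first turn starts with $U=0$.

The turn of stage $j+1$ has direction $-\nu_j$, so its $U$ is $\sum_kw_k\langle\nu_j,g_k\rangle$. All terms from stage $j$ are positive, because

$$
\langle p_j,\nu_j\rangle=1/a_j>0,\qquad\langle p_{j+1},\nu_j\rangle=\delta_{j+1}/a_{j+2}>0. \tag{8}
$$

The rest phase of stage $j$ alone contributes at least $W_jH_j/(2a_j)=W_jH_j^{0.48}/2$. In absolute value, earlier stages contribute at most

$$
|M_j|+W_j\sum_{J\le i<j}\frac{9(H_i+1)}{a_i}=o(W_jH_j^{0.48}).
$$

Hence $U\ge0$ here too, and Lemma 2 applies to every steered phase so far.

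The steering error is at most $H_j^{0.5+o(1)}$ in a turn and $H_j^{0.68+o(1)}$ in a climb. During any phase, an unsteered coordinate moves by at most $3(H_j+1)/a_j=O(H_j^{0.48})$. Summed over all phases so far, the errors are at most $H_j^{0.5+o(1)}$ horizontally and $H_j^{0.68+o(1)}$ vertically. So the next iterate is close to the required set, which completes the induction.

In stage $j$ the accumulated mass is at most $4H_j$, and $\|\nabla f(x_k)\|\le2H_j^{-0.52}$. This proves the gradient estimate.

**Step 4: averages.** Fix $K$ in stage $j$. Take $i=j$ if $K$ is in the turn or the rest, and $i=j+1$ if it is in the climb. If $i=J$, then $\ell_i(x_k)\ge0.9$ for all $k\le K$.

Otherwise, Lemma 1 gives $\ell_i(x_k)\ge0.9$ from the start of the rest phase of stage $i-1$ through $K$, and $\ell_i(x_k)\ge-0.1$ before that. This final interval has mass at least $H_{i-1}$ and is preceded by mass $(1+o(1))H_{i-1}$. Since $\pi_k/\tau_k$ is nondecreasing, its $\pi$-weight is at least $0.4$. In either case,

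$$
f(\bar x_K)\ge\ell_i(\bar x_K)-0.05\ge0.36-0.06-0.05=\tfrac14.
$$

**Step 5: noise depending only on the position.** Call a history $(\xi_1,\dots,\xi_{k-1})$ *live* if, at each of $x_1,\dots,x_k$, the gradient has a positive component along the vector $\nu_j$ of that iterate's stage. We choose $\zeta_k$ for the live histories one at a time, in order of length, so that they all lead to different positions. For other histories set $\zeta_k=0$.

Consider a live history, and let $a=\langle\nabla f(x_k),\nu_j\rangle>0$. In this coordinate, its two continuations have gradient magnitudes $r=\Gamma a(1\pm\zeta_k)$ in the original units. The step length is proportional to $r/(\sqrt{\tilde v_k}+\epsilon)$. On each side of $r^2=v_{k-1}$ we have $\tilde v_k=A+A'r^2$ for constants $A\ge0$ and $A'$. The reciprocal of this ratio is then $\sqrt{A/r^2+A'}+\epsilon/r$, which is strictly decreasing in $r$.

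For $\zeta_k$ in a small interval $(0,\zeta^\ast)$, each continuation stays on one side of the threshold and has a constant nonzero momentum sign in this coordinate. One step length is strictly increasing in $\zeta_k$, and the other is strictly decreasing. So all but finitely many $\zeta_k$ give two positions that differ from each other and from the finitely many positions produced earlier. Choose such a value.

At the position of a live history, define $\sigma$ to be the vector multiplying $\xi_k$ in (7). Put $\sigma=0$ elsewhere. This field has countable support, and $\|\nabla f\pm\sigma\|\le1$ everywhere. By Step 3 and (8), every history on $\mathcal E$ is live. The run with oracle $\nabla f+\xi\sigma$ therefore coincides with the run above on $\mathcal E$. ∎

**Remark 1 (Exact signs).** Theorem 1 also holds with $\operatorname{sign}\nabla f(x_k)$ in place of $\operatorname{sign}m_k$. Under (4), the steered direction is then $+1\ge\operatorname{sign}S_k$, so (6) still holds. The sign used in Step 5 is constant and nonzero. Nothing else depends on the momentum.

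## Appendix B. Convergence Proofs

### B.1 Preliminary lemma

Write $\nabla_k=\nabla f(x_k)$, $r_k=m_k-\nabla_k$ and $F_k=f(x_k)-f^\star$. Put $V=G/\epsilon$ and $\chi=1/(G+\epsilon)$. Then $\|\phi_k\|\le V$ and $\|r_1\|\le2G$. Unless stated otherwise, implied constants depend only on $L,G,R,\epsilon$.

**Lemma 3.** *For every problem in $\mathcal P_d(L,G,R)$,*

$$
\nabla_{k,i}\,\phi_{k,i}\ge\chi\nabla_{k,i}\,g_{k,i}-2|r_{k,i}||g_{k,i}|/\epsilon, \tag{9}
$$

*and for $k\ge2$,*

$$
\mathbb E\|r_k\|^2\le(1-\alpha_k)\mathbb E\|r_{k-1}\|^2+\frac{L^2}{\alpha_k}\mathbb E\|x_k-x_{k-1}\|^2+\alpha_k^2G^2. \tag{10}
$$

*Proof.* For (9), combine (1) with the scalar inequality $a\operatorname{sign}m\ge|a|-2|m-a|$. For (10), write

$$
r_k=(1-\alpha_k)(r_{k-1}+\nabla_{k-1}-\nabla_k)+\alpha_k(g_k-\nabla_k).
$$

The last term has conditional mean zero. Apply Young's inequality and smoothness to the first term. ∎

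### B.2 Lemma for planar descent curves

**Lemma 4.** *Let $f:\mathbb R^2\to\mathbb R$ be convex and $C^1$, with $\min f=f(0)=0$. Let $x:[0,\infty)\to\mathbb R^2$ be Lipschitz, and write $p(t)=\nabla f(x(t))$. If the coordinates satisfy $p_i\dot x_i\le-\chi p_i^2$ almost everywhere for $i=1,2$, then $f(x(t))\to0$.*

*Proof.* The value $f(x(t))$ is nonincreasing, and $\int\|p\|^2<\infty$. Suppose that $f(x(t))\ge\theta>0$ for all $t$. Convexity gives

$$
x_1p_1+x_2p_2\ge\theta, \tag{11}
$$

so the curve is unbounded. Let $u$ be a limit of $x(t)/\|x(t)\|$ along times with $\|x(t)\|\to\infty$. Since $f$ is bounded on the curve, convexity implies that $f=0$ on the ray $\mathbb R_+u$. It follows that $\langle\nabla f,u\rangle\le0$ everywhere. After reflecting and exchanging coordinates, there are two cases.

*Case 1: $u_1,u_2>0$.* The curve visits the open positive quadrant and never meets the ray. By symmetry, assume that it visits the open sector between the ray and the first axis. Every point of the curve in this sector has a minimizer directly to its left. Hence $p_1>0$ there, and $\langle p,u\rangle\le0$ gives $p_2<0$. So $x_1$ decreases and $x_2$ increases. The curve cannot leave the sector and is confined to a triangle, a contradiction.

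*Case 2: $u=(0,1)$.* Here $\partial_2f\le0$ everywhere. We claim that $x_2p_2\le B|p_2|$ along the curve, for some constant $B$. This is clear if $\partial_2f\equiv0$. Otherwise, the supporting inequality at a point with $\partial_2f<0$ gives $-x_2\le B'(1+|x_1|)$ along the curve, for some $B'$.

Let $T_0=\{t:p_2(t)=0\}$. For $t\in T_0$, (11) shows that $x_1(t)$ and $p_1(t)$ have the same nonzero sign. Convexity gives

$$
p_1(t)\big(x_1(t')-x_1(t)\big)\le0\qquad\text{for all }t'\ge t.
$$

Applying this at one time of each sign that occurs shows that $x_1$ is bounded on $T_0$. Hence $x_2$ is bounded below on $T_0$. On each interval outside $T_0$ it is nondecreasing. So $x_2$ is bounded below at all times, which proves the claim.

Since $\int p_2^2<\infty$, the claim and (11) give $x_1p_1\ge\theta/2$ outside a set of finite measure. Outside that set, the derivative of $|x_1|$ is nonpositive almost everywhere. As the curve is Lipschitz, $|x_1|$ is bounded. Then $|p_1|$ is bounded away from zero on a set of infinite measure, contradicting $\int\|p\|^2<\infty$. ∎

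### B.3 Proof of Theorem 2

The case $d=1$ embeds in $d=2$. With $\eta=K^{-7/8}$ and $\alpha=K^{-1/2}$, iterating (10) gives

$$
\eta\sum_{k\le K}\mathbb E\|r_k\|=O\Big(\frac\eta\alpha+K\eta\Big(\frac\eta\alpha+\sqrt\alpha\Big)\Big)=O(K^{-1/8}). \tag{12}
$$

By Doob's inequality, the partial sums of $\eta\nabla_{k,i}(g_{k,i}-\nabla_{k,i})$ have expected maximal modulus $O(\eta\sqrt K)$. The smoothness remainders sum to $O(K\eta^2)$. Hence (9) yields a random variable $\Theta_K\ge0$, with $\mathbb E\Theta_K=O(K^{-1/8})$, such that

$$
\sum_{k\in I}\nabla_{k,i}(x_{k+1,i}-x_{k,i})\le-\chi\eta\sum_{k\in I}\nabla_{k,i}^2+\Theta_K,\qquad F_K\le F_l+\Theta_K \tag{13}
$$

for all intervals $I\subseteq[1,K-1]$, both coordinates $i$ and all $l\le K$. In particular, $F_K\le GR+\Theta_K$.

Suppose that $\mathbb EF_K\ge3\theta>0$ along a sequence of problems with $K\to\infty$. Then eventually $\mathbb P(F_K\ge\theta)\ge\theta/(GR)$. By Markov's inequality, we can select sample paths with $F_K\ge\theta$ and $\Theta_K\le K^{-1/16}$.

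Translate each problem so that its nearby minimizer is $0$ and its minimum is $0$. Interpolate the iterates linearly with time step $\eta$. The resulting curves are $V$-Lipschitz, start in the ball of radius $R$, and are defined on intervals whose lengths tend to infinity. By Arzelà–Ascoli, along a subsequence the functions, their gradients and the curves converge locally uniformly. The velocities converge weak-$*$ on bounded intervals.

Passing to the limit in (13) gives $\int p_i\dot x_i\le-\chi\int p_i^2$ on every bounded interval, and $f(x(t))\ge\theta$ for all $t$. This contradicts Lemma 4. ∎

### B.4 Proof of Theorem 3

Since $\eta_k\lambda_k=1/(k+1)$, the update is

$$
(k+1)x_{k+1}=kx_k-(k+1)^{1/7}\phi_k.
$$

Thus $\|x_k\|\le Vk^{1/7}$ and $\|x_{k+1}-x_k\|\le2V\eta_k$. The last two terms of (10) are therefore $O(\alpha_k^2)$. From $N_k-N_{k-1}\le4/7$ we get $(1-\alpha_k)\alpha_{k-1}\le\alpha_k-\frac37\alpha_k^2$. Induction then gives $\mathbb E\|r_k\|^2=O(\alpha_k)$.

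A minimizer has norm at most $R$, so convexity gives $\langle\nabla_k,x_k\rangle\ge F_k-R\|\nabla_k\|$. Smoothness and (9) imply

$$
\mathbb EF_{k+1}\le\frac k{k+1}\mathbb EF_k+\eta_k\,\mathbb E\big[\lambda_kR\|\nabla_k\|-\chi\|\nabla_k\|^2\big]+2V\eta_k\mathbb E\|r_k\|+2LV^2\eta_k^2.
$$

The bracket is at most $\lambda_k^2R^2/(4\chi)$. So each of the last three terms is at most $O((k+1)^{-8/7})$. Multiplying by $k+1$ and summing gives $K\,\mathbb EF_K\le GR+O(K^{6/7})$. ∎

**Remark 2 (Unit magnitudes).** Take $\phi_k=\operatorname{sign}m_k$ with the schedule of Theorem 2, in any fixed dimension. For the nearby minimizer $x^\star$ we have $\|x_k-x^\star\|_\infty\le R+\eta k$, so $\|\nabla_k\|_1\ge F_k/(R+\eta k)$. Hence

$$
\mathbb EF_{k+1}\le\frac{R+\eta(k-1)}{R+\eta k}\,\mathbb EF_k+2\eta\sqrt d\,\mathbb E\|r_k\|+\tfrac12Ld\eta^2.
$$

The product telescopes, and (12) holds with a constant depending on $d$. Therefore $\mathbb EF_K=O(K^{-1/8})$, and removing Ano's magnitude factor removes the floor.
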